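# Bounding the VC Dimension of Inflated Polynomials without Decision Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inflated polynomial is the Minkowski sum of the graph of a polynomial and a ball. Watkins and Phillips state that, for degree $p$ and $d$ variables, these ranges have VC dimension $O(dp^{O(d)})$, and $\Theta(p)$ when $d=1$. We prove this without decision algorithms, quantifier elimination, or circuit bounds. The multivariate bound takes two dimension counts, and the univariate bound for a fixed radius takes a count of sign changes. To let the radius vary in the univariate bound, we count attracting fixed points using textbook complex analysis. This also closes a gap in the original univariate proof.

## 1 Introduction

This paper revisits the VC dimension of Euclidean neighborhoods of polynomial graphs. Watkins and Phillips [15] named these ranges *inflated polynomials*, and applied them to adversarially robust classification and to learning polynomial trajectories.

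**Inflated polynomials.** A point belongs to an inflated polynomial if *some* point of the graph is close to it. The approach of [15] decides this existential statement with algorithms from real algebraic geometry, and then converts running time into VC dimension. We never decide membership. We use only the conditions that a closest point must satisfy.

**Results and techniques.** We prove the main theorem of [15], with both the polynomial and the radius free to vary.

**Theorem 1** *For $d,p\ge1$, inflated polynomials in $d$ variables of degree at most $p$ have VC dimension $O(dp^{O(d)})$. For $d=1$ the VC dimension is $\Theta(p)$.*

The upper bounds rest on three observations.

- Expanding a polynomial at its closest point to a query makes both its coefficients and the squared distance polynomial in the Taylor coefficients. Linear algebra then gives the multivariate bound.
- Inflating two curves by the same radius creates no new sign changes in their difference. This gives the bound $10(p+1)$ for each fixed radius.
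- With different radii, sign changes produce attracting fixed points of a two-valued map with $O(p)$ critical values.

The first two replace the machinery of [15] by short elementary arguments. The third takes more room than the univariate proof in [15]. However, that proof supports only $O(p^2)$, even for a fixed radius (see Section 2.1), and we know of no earlier complete proof of the linear bound.

## 2 Background, Definitions, and Prior Work

**Polynomials.** Real polynomials in $d$ variables of degree at most $p$ form a vector space of dimension $k=\binom{d+p}{d}$, which we identify with $\mathbb R^k$. For such a $P$ and $r\ge0$, let $P_r\subset\mathbb R^{d+1}$ be the set of points at distance at most $r$ from the graph of $P$. As in [15], $\mathcal M_p^d$ denotes the family of all $P_r$.

**Range spaces and VC dimension.** A family of ranges *shatters* a finite set if it cuts out every subset. Its *VC dimension* is the largest size of a shattered set.

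### 2.1 Methods of Bounding VC Dimension

**Composition argument.** By the Sauer–Shelah lemma [3], a family of VC dimension at most $K$ cuts out at most $(en/K)^K$ subsets of $n\ge K\ge1$ points. Since $(10e)^2<2^{10}$, intersections of two ranges, each from such a family, have VC dimension less than $10K$.

**Circuit argument.** If ranges have $m$ real parameters and membership is decided by $t$ arithmetic operations and comparisons, then the VC dimension is at most $4m(t+2)$; see Goldberg and Jerrum [6] and [3, Theorem 8.4]. In [15] this is applied with the number of variables $d$ in place of $m$. The multivariate bound absorbs the correction for $p\ge2$. For $d=1$, however, $m=p+2$, so the operation count $t=O(p)$ used there gives $O(p^2)$.

**Counting cells.** One can also eliminate quantifiers and count sign patterns in parameter space. This goes back to [6], and Filmus et al. [5] recently applied it to neighborhoods of semialgebraic classifiers. Section 3.2 follows the cell-counting strategy but needs no elimination.

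### 2.2 Tools from Complex Analysis

Only Section 4 uses the following classical facts; see [2] for the first four and [10, §8] for the last.

- **Bloch.** If $G$ is holomorphic on a disk of radius $R$ about $\zeta$, its image contains a disk of radius $c_0R|G'(\zeta)|$, where $c_0>0$ is absolute.
- **Picard.** A nonconstant entire function omits at most one value. If it is not a polynomial, it takes some value infinitely often.
- **Hadamard.** A zero-free entire function bounded by $Ce^{C|t|}$ has the form $e^{\beta t+\gamma}$.
- **Montel and Hurwitz.** A locally bounded sequence of holomorphic functions has a subsequence $G_n$ converging locally uniformly. If the limit $G$ is nonconstant and $O$ is a neighborhood of $t$, then a fixed neighborhood of $G(t)$ lies in $G_n(O)$ for all large $n$.
- **Koenigs.** If $G$ is holomorphic near a fixed point $x$ and $0<|G'(x)|<1$, there is a unique holomorphic germ $\psi$ with $\psi(0)=x$, $\psi'(0)=1$, and $G(\psi(\zeta))=\psi(G'(x)\zeta)$.

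## 3 The VC Dimension Bounds

We treat one variable, then several, and then the lower bound.

### 3.1 Upper Bound for Univariate Inflated Polynomials

Put $\kappa_r(y)=\sqrt{r^2-y^2}$. The *upper offset* of a continuous $G:\mathbb R\to\mathbb R$ is
$$U_rG(a)=\max_{|x-a|\le r}\big(G(x)+\kappa_r(x-a)\big).$$
Substituting $x=a+y$ shows that $U_rG$ is continuous, and locally Lipschitz if $G$ is. Its subgraph is the Minkowski sum of the subgraph of $G$ and a disk of radius $r$, so $U_sU_\rho=U_{s+\rho}$. A disk meets a graph exactly when it meets the closed regions on both sides of it. Hence
$$P_r=\{(a,b): -U_r(-P)(a)\le b\le U_rP(a)\}.\tag{1}$$

Let $\operatorname{alt}(G,H)$ be the supremum of those $n$ for which $G-H$ takes nonzero values of alternating signs at some $a_1<\dots<a_n$. The next lemma uses the standard Monge exchange argument [1]. It is a max-plus analogue of variation diminishing [7].

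**Lemma 2** *(a) If $a<a'$, and $x,x'$ attain the maxima defining $U_rG(a)$ and $U_rG(a')$, then $x\le x'$.*

*(b) $\operatorname{alt}(U_rG,U_rH)\le\operatorname{alt}(G,H)$.*

**Proof.** (a) If $x>x'$, then $x-a'$ and $x'-a$ lie strictly between $x'-a'$ and $x-a$, and the two pairs have equal sums. By strict concavity of $\kappa_r$, exchanging $x$ and $x'$ increases the sum of the two maximized expressions. This is impossible.

(b) Let $U_rG-U_rH$ alternate at $a_1<\dots<a_n$. Put $M=\max(G,H)$, so that $U_rM=\max(U_rG,U_rH)$, and let $x_i$ attain $U_rM(a_i)$. If $U_rG(a_i)>U_rH(a_i)$, then $M(x_i)>H(x_i)$, so $G(x_i)>H(x_i)$. The opposite sign is symmetric. By (a), the $x_i$ are in order. □

**Lemma 3** *Let $\mathcal F\subseteq\mathcal M_p^1$ be closed under $P_r\mapsto(-P)_r$, and let $K\ge1$. If $\operatorname{alt}(U_rP,U_sQ)\le K$ whenever $P_r,Q_s\in\mathcal F$, then $\mathcal F$ has VC dimension less than $10K$.*

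**Proof.** Suppose the subgraphs of the upper offsets shatter $n$ points. No two of the points share a vertical line, so number them from left to right. The two offsets that select the odd points and the even points alternate on all $n$ abscissas. Thus $n\le K$. Now apply (1) and the composition argument. □

For a fixed radius we are done: $\operatorname{alt}(U_rP,U_rQ)\le\operatorname{alt}(P,Q)\le p+1$, so the VC dimension is less than $10(p+1)$.

To compare radii that differ by $\rho>0$, put $\phi(u)=u/\sqrt{1+u^2}$ and
$$f(x)=x-\rho\,\phi(P'(x)),\qquad g(z)=z+\rho\,\phi(Q'(z)),\qquad h=g\circ f.$$
Every zero of $f'=1-\rho P''(1+P'^2)^{-3/2}$ is a root of
$$(1+P'^2)^3-\rho^2P''^2,\tag{2}$$
a nonzero polynomial of degree at most $6p-6$. The same holds for $g'$, with $Q$ in place of $P$. Section 4 proves the following.

**Lemma 4** *For every real $c$, the equation $h(x)=x+c$ has $O(p)$ real solutions with $0<h'(x)<1$. The implied constant is absolute.*

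**Theorem 5** *The range space $(\mathbb R^2,\mathcal M_p^1)$ has VC dimension $O(p)$.*

**Proof.** For $r=s+\rho$, Lemma 2 gives $\operatorname{alt}(U_rP,U_sQ)\le\operatorname{alt}(W,Q)$, where $W=U_\rho P$. By Lemma 3 it suffices to bound the latter by $O(p)$ when $\rho>0$.

Suppose $W-Q$ alternates on $n\ge4$ points. Being locally Lipschitz, it has nonzero derivatives of alternating signs at some $z_1<\dots<z_{n-1}$. Let $x_i$ attain $W(z_i)$. This maximum is interior, since $\kappa_\rho$ has infinite slope at its endpoints, and the first-order condition reads $z_i=f(x_i)$. By Lemma 2(a), the $x_i$ strictly increase.

We have $W(z_i+\epsilon)\ge P(x_i+\epsilon)+\kappa_\rho(x_i-z_i)$, with equality at $\epsilon=0$. So $W'(z_i)=P'(x_i)$, and the numbers
$$h(x_i)-x_i=\rho\big(\phi(Q'(z_i))-\phi(W'(z_i))\big)$$
alternate in sign. Choose $c$ smaller than all of them in absolute value, and not a critical value of the analytic function $h(x)-x$ on $[x_1,x_{n-1}]$.

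At least $(n-4)/2$ indices $i\le n-3$ have $h(x_i)>x_i$. Discard those for which $f'$ vanishes in $(x_i,x_{i+2})$ or $g'$ vanishes in $(z_i,z_{i+2})$. By (2), this removes at most $12p$ indices.

For each remaining $i$, the map $f$ takes $(x_i,x_{i+2})$ monotonically onto $(z_i,z_{i+2})$, so $h'$ has no zero in $(x_i,x_{i+2})$. It is positive there, because $h(x)-x$ rises from $x_{i+1}$ to $x_{i+2}$. The first solution of $h(x)=x+c$ in $(x_i,x_{i+1})$ therefore has $0<h'(x)<1$. Lemma 4 gives $n=O(p)$. □

### 3.2 Upper Bound for Multivariate Inflated Polynomials

This subsection is independent of Sections 3.1 and 4. The squared distance from $q=(a,b)\in\mathbb R^d\times\mathbb R$ to the graph of $P$ is
$$m_q(P)=\min_{x\in\mathbb R^d}\big(\|x-a\|^2+(P(x)-b)^2\big).$$
Only points with $\|x-a\|\le|P(a)-b|$ matter, so the minimum is attained and is continuous in $P$. We find an equation for it by the classical counting proof of algebraic dependence. Such equations are studied as distance polynomials in [11].

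**Lemma 6** *For each $q$ there is a nonzero polynomial $A_q$ on $\mathbb R^{k+1}$, of degree at most $D=(k+1)^{2d+3}$, such that $A_q(P,m_q(P))=0$ for all $P$.*

**Proof.** Translate $q$ to the origin; this is an invertible affine change of the coefficients of $P$. Let $x$ be a minimizer, and put $R(y)=P(x+y)$, $\alpha=R(0)$, and $\beta=\nabla R(0)$. The first-order condition is $x=-\alpha\beta$, so
$$P(y)=R(y+\alpha\beta),\qquad m_q(P)=\alpha^2(1+\|\beta\|^2).$$
These formulas express the $k+1$ coordinates of $(P,m_q(P))$ as fixed polynomials in the $k$ coefficients of $R$. They have degree at most $\max(p,2)\le k$ in each of $\alpha,\beta_1,\dots,\beta_d$. They have total degree at most one in the other $k'=k-d-1$ coefficients.

Substituting them is a linear map on the polynomials of degree at most $D$ in $k+1$ variables. Its image has dimension at most $\binom{D+k'}{k'}(kD+1)^{d+1}$. Its domain has the larger dimension
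$$\binom{D+k+1}{k+1}>\binom{D+k'}{k'}\Big(\frac D{k+1}\Big)^{d+2}=\binom{D+k'}{k'}\big((k+1)D\big)^{d+1}.$$
Take $A_q\ne0$ in the kernel. □

The next lemma is a weak form of the Milnor–Thom–Warren bound [9, 14]. We include a short proof, which borrows the perturbation by high even powers from the critical point method [4].

**Lemma 7** *If $G$ is a polynomial of degree at most $E$ on $\mathbb R^m$, then $\{G\ne0\}$ has at most $(2E+1)^m$ connected components.*

**Proof.** Take $N$ components, and choose $\epsilon>0$ so small that $H=G^2-\epsilon\sum_i y_i^{2E+2}$ is positive somewhere in each. Since $H\le0$ where $G=0$, and $H\to-\infty$ at infinity, $H$ has a local maximum in each of them. At these $N$ points,
$$(2E+2)\,\epsilon\, y_i^{2E+1}=\partial_i(G^2)\qquad(1\le i\le m).$$
The right sides have degree less than $2E+1$. By repeated substitution, every polynomial agrees on the $N$ points with a combination of the $(2E+1)^m$ monomials whose exponents are all at most $2E$. Polynomials realize every function on a finite set, so $N\le(2E+1)^m$. □

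**Theorem 8** *The range space $(\mathbb R^{d+1},\mathcal M_p^d)$ has VC dimension $O(dk\log k)$, and also $O(dp^{O(d)})$.*

**Proof.** Let $q_1,\dots,q_n$ be shattered, and put $G=\prod_iA_{q_i}$. With $t=r^2$, we have $q_i\in P_r$ exactly when $t-m_{q_i}(P)\ge0$. Every subset is realized by a pair $(P,t)$ with $G\neq0$: increase $t$ slightly to make all the inequalities strict, and then perturb.

On a component of $\{G\ne0\}$, each continuous function $t-m_{q_i}(P)$ is nonzero by Lemma 6, so its sign is constant. Lemma 7 now gives
$$2^n\le(2nD+1)^{k+1}.$$
Hence $n=O(k\log(kD))=O(dk\log k)$.

For $p\ge2$ we have $k\le(p+1)^d\le p^{2d}$, so $n=O(dp^{4d})$. For $p=1$ each range is an intersection of two halfspaces, and the composition argument gives $n<10(d+2)$. □

### 3.3 Lower Bound via Interpolation

The lower bound is the argument of [15].

**Theorem 9** *The range space $(\mathbb R^{d+1},\mathcal M_p^d)$ has VC dimension at least $k$.*

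**Proof.** Point evaluations span the dual of the space of polynomials, so there are $a_1,\dots,a_k$ at which values can be prescribed freely. Given $I\subseteq\{1,\dots,k\}$, choose $P$ with $P(a_i)=0$ for $i\in I$ and $P(a_i)=1$ otherwise. For small $r>0$, the range $P_r$ contains $(a_i,0)$ exactly when $i\in I$. □

Theorems 5, 8 and 9 together give Theorem 1.

**Comment on tightness.** For constant $d$ and $p\ge2$, the VC dimension lies between $\Omega(p^d)$ and $O(p^d\log p)$.

## 4 Counting Attracting Fixed Points

It remains to prove Lemma 4. Fatou showed that an attracting fixed point of a rational map of degree at least two attracts a critical value [10, §8]. Khavinson and Świątek [8] used this principle to count zeros of harmonic polynomials, and Siqueira [13] proves a version for a family of multivalued maps. We follow the linearization proof in [10]. The extra difficulty is that the square root in $\phi$ gives a critical value many forward orbits. We show that it is nevertheless charged by only boundedly many fixed points.

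**The two-valued map.** Let $X$ consist of two copies of $\mathbb C$. Let $u=P'$ on the first copy and $u=Q'$ on the second, and put $B=\{1+u^2=0\}$. Then
$$\Sigma=\{(x,w)\in X\times\mathbb C: w^2(1+u(x)^2)=1\}$$
is a two-sheeted covering of $X\setminus B$. Define $F:\Sigma\to X$, exchanging the copies, by
$$F(x,w)=\begin{cases}x-\rho\,u(x)w&\text{for $x$ in the first copy,}\\ x+\rho\,u(x)w-c&\text{for $x$ in the second copy.}\end{cases}$$
For real $x$ both values of $F$ are real, and the choice $w>0$ gives $f$ or $g-c$.

The map $F$ is proper, since $|F|\to\infty$ as $x$ tends to $B$ or to infinity. Its derivative is $1\mp\rho u'w^3$, which vanishes on at most one sheet over each $x$. By (2), $F$ has at most $12p-12$ critical points. Let $S$ consist of the critical values together with $0$ and $1$ in each copy. Then $|S|\le12p$, and $F$ is a covering over $X\setminus S$.

**Disks attached to fixed points.** Take any $N$ solutions $x$ as in Lemma 4. Place each $x$ in the first copy and $f(x)$ in the second. These $2N$ points are distinct, because $x=g(f(x))-c$. After discarding at most $|S|$ solutions, none of the points lies in $S$.

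For a remaining $x$, put $\mu=\sqrt{h'(x)}\in(0,1)$. Let $\psi_0$ be the Koenigs germ of $h-c$ at $x$, and define $\psi_1(\mu\zeta)=f(\psi_0(\zeta))$. Both germs are injective and, by uniqueness, commute with conjugation. Lifting them to $\Sigma$ with $w_i(0)>0$ gives
$$F\big(\psi_i(\zeta),w_i(\zeta)\big)=\psi_{1-i}(\mu\zeta)\qquad(i=0,1).\tag{3}$$

If both $\psi_i$ omit $S$ on $|\zeta|<R$, then lifting the right side of (3) through $F$ extends both pairs $(\psi_i,w_i)$ to $|\zeta|<R/\mu$. By Picard's theorem there is a largest such $R$. Rescale so that $R=1$. Both pairs then extend past the closed unit disk, and by maximality one of the $\psi_i$ takes a value in $S$ on the unit circle.

Let $T_0$ be the disjoint union of all these closed unit disks, two per remaining solution. Write $\psi$ and $w$ for the resulting maps on $T_0$; note that $\psi$ omits $B$. Let $\sigma$ send a point $\zeta$ to the point $\mu\zeta$ of the partner disk. Then $\sigma$ is injective, and (3) becomes $\psi\circ\sigma=F(\psi,w)$.

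Let $T_n=\sigma^n(T_0)$, the union of the subdisks $|\zeta|\le\mu^n$. Let $v_n$ be the largest size of a fiber of $\psi$ on $T_n$. Each remaining solution contributes a point of $\psi^{-1}(S)$, and $\psi(\zeta)$ leaves at most two choices for $\psi(\sigma\zeta)$. Therefore
$$N\le|S|(1+v_0),\qquad v_n\le2v_{n+1}.\tag{4}$$

We also need that, on each disk,
$$\psi(\zeta)\ne\psi(0)\quad\text{for }\zeta\ne0.\tag{5}$$
Indeed, suppose $\psi(\zeta)=\psi(0)$. Then every $\psi(\sigma^j\zeta)$ is real. Near the center, $\psi$ is injective and commutes with conjugation, so $\zeta$ is real. On the real diameters $w$ is real and nonzero, hence positive. So (3) gives $\psi(\mu^{2j}\zeta)=\psi(0)$ for all $j$, which forces $\zeta=0$.

**Bounding the fibers.** The next lemma says that, deep inside a disk, two steps of the iteration stay too close to their starting point to go around a branch point.

**Lemma 10** *There is an absolute constant $m$ with the following property. Suppose $n>m$, $v_{n+1}\le4$, and $\xi\in T_n$. Then for every $b\in B$ in the same copy as $\psi(\xi)$,*
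$$|\psi(\mu^t\xi)-\psi(\xi)|<|\psi(\xi)-b|\qquad(0\le t\le2).$$

**Proof.** Otherwise there is a sequence of counterexamples with $n\to\infty$, in which all the data, including $p$, may vary. We suppress its index and pass to subsequences freely. Necessarily $\xi\ne0$. Put $\ell=\log(1/\mu)$, and define
$$L(t)=\log\frac{\psi(\mu^t\xi)-b}{\psi(\xi)-b}\quad\text{on }\operatorname{Re}t>-n,\qquad L(0)=0.$$

*Step 1: an entire limit.* For an integer $0\le j\le n$, (4) shows that $\psi$ is at most $2^{j+3}$-to-one on the disk $|\zeta|<\mu^{-j}|\xi|$. So the image of this disk under $\log(\psi-b)$ contains no closed vertical segment of length $2\pi\cdot2^{j+3}$. Bloch's theorem at $\zeta=\mu^t\xi$ gives, with $C$ absolute,
$$|L'(t)|\le\frac{C2^j\ell}{e^{\ell(\operatorname{Re}t+j)}-1}\le\frac{C2^j}{\operatorname{Re}t+j}\qquad(\operatorname{Re}t>-j).\tag{6}$$
Taking $j=\lceil|t|\rceil+1$ gives $|L'(t)|\le4C2^{|t|}$ for $|t|\le n-2$. By Montel's theorem, $L$ converges locally uniformly to an entire function $\Lambda$ of at most exponential growth.

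The limit is nonconstant, because $\Lambda(0)=0$ and $\max_{[0,2]}|e^\Lambda-1|\ge1$. By (6) with $j=0$, we have $\Lambda'(t)\to0$ as $t\to+\infty$. Thus $\Lambda$ is not a polynomial.

*Step 2: $\Lambda$ is onto.* Let $\omega=\lim_{t\to+\infty}L(t)$. By (5), $L$ omits $\omega$ and $\omega+2\pi i$. By (6) with $j=0$,
$$|\omega-L(1)|\le-C\log(1-e^{-\ell}).$$
If $\ell$ stayed away from zero along a subsequence, we could make $\omega$ converge. By Hurwitz's theorem $\Lambda$ would then omit two values, contrary to Picard's theorem.

So $\ell\to0$, and $t\mapsto\mu^t$ is eventually injective on any given compact set. Since $v_n\le8$, we obtain:

(∗) On each compact subset of $\{\operatorname{Re}t>0\}$, the map $t\mapsto\psi(\mu^t\xi)$ is eventually at most $8$-to-one.

By Hurwitz's theorem, $\Lambda$ is at most $8$-to-one on this half-plane, so it is not periodic. If it omitted a value $\alpha$, Hadamard's theorem would make it the periodic function $\alpha+e^{\beta t+\gamma}$. Hence $\Lambda$ is onto.

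*Step 3: coincidences persist.* Put $a_j(t)=\psi(\sigma^j(\mu^t\xi))$. We claim that for each $j\ge0$ and each closed disk $K$, eventually
$$t,t'\in K\ \text{ and }\ L(t)=L(t')\quad\Longrightarrow\quad a_j(t)=a_j(t').$$
This is clear for $j=0$. Assume it for $j$, and choose an open disk $\Delta\supset\Lambda(K)$. Since $\Lambda$ is onto, Hurwitz's theorem and compactness of $\overline\Delta$ give a closed disk $K'\supset K$ with $L(K)\subset\Delta\subset L(\operatorname{int}K')$ eventually.

By the claim for $j$ and $K'$, we can write $a_j=A\circ L$ on $K'\cap L^{-1}(\Delta)$ for a map $A:\Delta\to X\setminus B$. This map is continuous because $L$ is open. As $\Delta$ is simply connected, $A$ lifts to $\widetilde A:\Delta\to\Sigma$. Choose the lift so that $\widetilde A(L(t))=(\psi,w)(\sigma^j(\mu^t\xi))$ at one point of $K$, and hence on all of $K$. Then $a_{j+1}=F\circ\widetilde A\circ L$ on $K$, which proves the claim.

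Finally, $\Lambda$ is not a polynomial, so it takes some value at nine distinct points. Eventually $L$ takes that value at nine nearby points $t_1,\dots,t_9$. Fix an even $j$ so large that all $t_i+j$ stay in a compact subset of $\{\operatorname{Re}t>0\}$. By the claim, the nine values $a_j(t_i)=\psi(\mu^{t_i+j}\xi)$ coincide. This contradicts (∗). □

**Proof of Lemma 4.** By (4), it suffices to bound $v_0$ by a constant. Consider $J=(\psi,w,w\circ\sigma)$. A value of $\psi$ allows at most four values of $J$, so $v_n\le4$ whenever $J$ is injective on $T_n$. It is injective for all large $n$, because $\psi$ is injective near each center and the centers have distinct images. If it is injective on $T_0$, we are done.

Otherwise let $n$ be largest such that $J(\xi)=J(\xi')$ for some distinct $\xi,\xi'\in T_n$. Then $v_{n+1}\le4$ and $J(\sigma\xi)\ne J(\sigma\xi')$. By (3), this means
$$\psi(\sigma^2\xi)=\psi(\sigma^2\xi')\quad\text{but}\quad w(\sigma^2\xi)\ne w(\sigma^2\xi').$$
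So the paths $\psi(\mu^t\xi)$ and $\psi(\mu'^t\xi')$, for $0\le t\le2$, have the same endpoints, while their lifts to $\Sigma$ start together and end apart. (Here $\mu'$ belongs to the disk of $\xi'$.)

If $n>m$, Lemma 10 puts both paths in the largest open disk about $\psi(\xi)$ that misses $B$, possibly the whole plane. The covering is trivial over this disk, a contradiction. Hence $n\le m$, and (4) gives $v_0\le2^{m+3}$ and $N\le12p(1+2^{m+3})$. □

## 5 Conclusion & Discussion

The main theorem of [15] holds as stated, and its proof needs neither Tarski queries nor a decision procedure such as Renegar's [12]. Complex analysis enters only to improve $O(p\log p)$ to $O(p)$ when $d=1$ and the radius varies. Applications with a prescribed radius, such as learning a trajectory with a known transmission range, need only the elementary arguments of Section 3.

**Remaining questions.** The constant in Theorem 5 comes from a compactness argument, and an explicit value would be useful. We also do not know whether the logarithm in $O(p^d\log p)$ is necessary for constant $d\ge2$.
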